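# Accelerated steepest ascent without overshooting in exponential families

Claude

*Autonomous unpublished manuscript*

**Abstract:** The line search of Okabayashi and Geyer maximizes an exponential family log likelihood from gradients alone. It is safe because no step passes the maximum along its search line. We ask how fast steepest ascent can be under this restriction, assuming exact gradients and a known bound $L$ on the Fisher information. We give a step size rule whose error after $N$ gradient evaluations is $O(LR^2N^{-1.119})$, where $R$ is the distance from the starting point to a maximizer. Acceleration therefore requires neither momentum nor any temporary loss of likelihood. When the natural statistic has range of diameter $B$ and the initial level set has finite radius $D$, a second rule reaches error $\epsilon$ in $O\big((1+BD)(LD^2/\epsilon)^{1/2+\theta}\big)$ evaluations, for any fixed $\theta>0$. Up to $\theta$, this is the exponent of Nesterov's method. The factor $1+BD$ cannot be dropped: for each $N$ there is a family, of dimension growing with $N$, on which every sequence of $N$ steepest ascent steps without overshooting leaves an error of order at least $LD^2N^{-4/3}$. Our rules keep the half of the Okabayashi–Geyer curvature condition that forbids overshooting, and give up the half that forbids short steps.

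**Keywords and phrases:** Exponential families, line search, steepest ascent, silver step sizes, Chebyshev polynomials, lower bounds.

## 1. Introduction

In exponential families with complicated dependence, the gradient of the log likelihood $\ell$ is more accessible than its value. Okabayashi and Geyer [17] therefore proposed the search $\eta_{k+1}=\eta_k+\alpha_kp_k$, with step sizes subject only to the curvature condition

$$0\le \nabla\ell(\eta_{k+1})^Tp_k\le c\,\nabla\ell(\eta_k)^Tp_k \tag{1}$$

for some $0<c<1$. When the left inequality holds, we say that the step *does not overshoot*. By concavity the likelihood then rises along the whole step, and this is known without evaluating it. The right inequality prevents the search from stalling.

Their default direction is steepest ascent, $p_k=\nabla\ell(\eta_k)$. They prove convergence without a rate, ask which step sizes are best, and recommend a switch to faster methods because steepest ascent zigzags. This article studies how much of that slowness can be removed through the step sizes alone, without ever overshooting.

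### 1.1. Step size methods for steepest ascent

For a concave function with Lipschitz gradient, the classical error bound for steepest ascent has order $1/N$. Under strong concavity with condition number $\kappa$, halving the error takes $O(\kappa)$ steps. Exact line search does not improve the latter order [2, 8]. Methods with momentum attain the optimal orders $N^{-2}$ and $\sqrt\kappa$ [15, 16].

For quadratic functions the optimal orders can also be reached without momentum, by Chebyshev step sizes [19]. See [1] for stable orderings of these steps and [10] for an adaptive treatment. Random step sizes give the optimal asymptotic rate for separable functions [5].

For general functions, Grimmer [11] and Altschuler and Parrilo [3, 4] showed that occasional very long steps help. The *silver* schedules of [3, 4] give the orders $N^{-1.271}$ and $\kappa^{0.787}$ at specially chosen stopping times. Rules for joining such schedules were developed in [12, 20]. Answering a question in [13], Zhang, Lee, Du and Chen [21] obtained the order $N^{-1.119}$ at every stopping time. All these schedules overshoot, and may make the objective much worse before improving it. The recent deterministic adaptive rules of [22] can also worsen it. We know of no earlier monotone step size rule that improves the classical order for general smooth concave functions.

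Lower bounds have recently been given for schedules fixed in advance [14, 18]. In that setting the hard function may depend on the schedule, so such bounds do not apply to line searches.

### 1.2. Algorithm overview

Both of our rules are built from one operation. Here $L$ is an upper bound on the Fisher information.

> **Try**$(\alpha)$. Put $\eta'=\eta+(\alpha/L)\nabla\ell(\eta)$ and calculate $\nabla\ell(\eta')$. If
> $$\nabla\ell(\eta')^T\nabla\ell(\eta)\ge\tfrac12\|\nabla\ell(\eta)\|^2, \tag{2}$$
> *accept* the trial and replace $\eta$ by $\eta'$. Otherwise *reject* it and leave $\eta$ unchanged.

An accepted step does not overshoot, and trials with $\alpha\le1/2$ are always accepted. Every trial, accepted or not, is counted as one gradient evaluation. The gradient at the starting point $\eta_0$ is taken as given, and the search stops if the gradient vanishes.

The first rule follows the silver pattern, but replaces a rejected long step by a sequence of shorter steps with the same total length. Put $\rho=1+\sqrt2$.

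> **Silver**$(j)$, for $j\ge-1$.
> If $j\le0$, do Try$(\rho^j/2)$ and return.
> Do Silver$(j-1)$.
> Do Try$(\rho^{j-2}/2)$. If it is rejected, do Silver$(j-2)$.
> Do Silver$(j-1)$.

> **Rule I.** Set $\tau=0$ and $G=\|\nabla\ell(\eta_0)\|$.
> **repeat**
> &emsp;Let $j$ be the largest integer with $\rho^{2j}\le1+\tau$.
> &emsp;Do Silver$(j)$ and add $\rho^j/2$ to $\tau$.
> &emsp;If $\|\nabla\ell(\eta)\|\le G/2$, set $\tau=0$ and $G=\|\nabla\ell(\eta)\|$.
> **end repeat**

If every long trial were rejected, this would be ordinary steepest ascent. The main point of the analysis is that a rejection forces a lasting decrease in the gradient norm, so rejections cannot be both frequent and costly. The second rule, given in Section 4, uses a property of exponential families to go much faster.

## 2. Background exponential family theory

We consider a minimal exponential family with natural statistic $g$, natural parameter space $\mathbb R^d$ and log likelihood $\ell(\eta)=\langle g(y),\eta\rangle-c(\eta)$. Its derivatives are

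$$\nabla\ell(\eta)=g(y)-\mathrm E_\eta\, g(Y),\qquad -\nabla^2\ell(\eta)=I(\eta)=\mathrm{Var}_\eta\, g(Y).$$

Throughout, we assume that a number $L$ is known such that

$$\text{all eigenvalues of } I(\eta) \text{ are at most } L,\quad\text{for all }\eta. \tag{3}$$

If the range of $g$ has finite diameter $B$, as it does on any finite sample space, then (3) holds with $L=B^2/4$. In that case we also have

$$I(\eta')\preceq e^{B\|\eta'-\eta\|}I(\eta)\quad\text{for all }\eta,\eta'. \tag{4}$$

Indeed, the density of $P_{\eta'}$ with respect to $P_\eta$ is at most $e^{B\|\eta'-\eta\|}$, and $\mathrm{Var}_{\eta'}Z\le \mathrm E_{\eta'}(Z-\mathrm E_\eta Z)^2$ for every linear function $Z$ of $g(Y)$. Information adds over independent observations, so in (4) it suffices that $B$ bound the diameter for each observation separately. Inequalities of this kind are known as generalized self-concordance [6].

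When the maximum likelihood estimate (MLE) $\hat\eta$ exists, the level set $\mathcal L=\{\eta:\ell(\eta)\ge\ell(\eta_0)\}$ is compact. We then write

$$D=\max_{\eta\in\mathcal L}\|\eta-\hat\eta\|,\qquad \kappa=L/\mu,$$

where $\mu>0$ is the smallest eigenvalue of $I(\eta)$ over $\eta\in\mathcal L$.

## 3. Acceleration from any range

Our first theorem needs only (3). Put

$$q=\frac{\log(2\rho)}{2\log\rho}=0.8932\ldots,\qquad 1/q=1.1195\ldots.$$

All proofs are in Appendix A.

**Theorem 3.1** (Acceleration without overshooting). *Assume (3). Rule I takes only steepest ascent steps that do not overshoot, and there is an absolute constant $C$ with the following properties.*

*(a) For every $N\ge1$ and every $u\in\mathbb R^d$, the iterate $\eta$ held after $N$ gradient evaluations satisfies*

$$\ell(u)-\ell(\eta)\le CL\|u-\eta_0\|^2N^{-1/q}.$$

*(b) If the MLE exists, then for every integer $r\ge1$ an iterate with $\|\nabla\ell(\eta)\|\le2^{-r}\|\nabla\ell(\eta_0)\|$ is reached within $Cr\kappa^q$ gradient evaluations.*

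The rule is not told $N$, $\kappa$ or the distance to the solution, and part (a) does not require the MLE to exist. The proof applies to every concave function with $L$-Lipschitz gradient. The exponent equals the one obtained in [21] with overshooting allowed.

## 4. Refinement for bounded statistics

### 4.1. Chebyshev step sizes

By (4), the log likelihood is nearly quadratic on balls of radius much less than $1/B$. This suggests Chebyshev steps. A long Chebyshev cycle can greatly magnify small departures from quadratic behavior, so we nest cycles of a fixed length instead.

Fix an even integer $m\ge4$ and put $K=m^2/4$ and $a_j=K^j/2$. Let $s_1\le\dots\le s_{m-1}$ be the numbers $\cot^2(i\pi/m)$, $1\le i<m$, in increasing order.

> **Cheb**$(j)$, for $j\ge0$.
> If $j=0$, do Try$(1/2)$ and return.
> Do Cheb$(j-1)$ twice.
> **for** $i=1,\dots,m-1$
> &emsp;Do Try$(a_{j-1}s_i)$. If it is rejected, do Cheb$(j-1)$ $K$ times and return.
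> &emsp;Do Cheb$(j-1)$.
> **end for**
> Do Cheb$(j-1)$.

A *round of level $j$* is a call of Cheb$(j)$ that is abandoned as soon as the gradient norm at the current iterate falls below half its value at the start of the round. Since no step loses likelihood, we can afford to try every level.

> **Rule II.** For $i=0,1,2,\dots$ and, within each $i$, for $j=0,\dots,i$: run rounds of level $j$ for exactly $2^{i-j}$ gradient evaluations, dropping any round then in progress.

**Theorem 4.1** (Nearly optimal exponent). *For every $\theta>0$ there are $m$ and $C_\theta$, depending only on $\theta$, with the following property. Assume (3) and (4), and that the MLE exists. Let $0<\epsilon<\Delta_0=\ell(\hat\eta)-\ell(\eta_0)$. Rule II takes only steepest ascent steps that do not overshoot, and it attains $\ell(\hat\eta)-\ell(\eta)\le\epsilon$ within*

$$C_\theta\,(1+BD)\,\min\left\{\Big(\frac{LD^2}{\epsilon}\Big)^{1/2+\theta},\ \kappa^{1/2+\theta}\Big\lceil\log_2\frac{\Delta_0}{\epsilon}\Big\rceil\right\}$$

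*gradient evaluations.*

The bound does not involve the dimension, and the rule is not told $B$, $D$, $\kappa$ or $\epsilon$. For fixed $BD$ and small $\theta$, it improves the silver exponent $0.787$ on this class of functions. No gradient method can have an exponent below $1/2$ in all dimensions, since (4) holds with $B=0$ for quadratics [15].

### 4.2. Limits on all step size rules

The next theorem shows that some dependence on the range is unavoidable. The family is chosen before the step sizes, which may use complete knowledge of $\ell$.

**Theorem 4.2** (Lower bounds). *There is an absolute constant $c_*>0$ such that the following holds for each $N\ge1$. For each of (a) and (b) there are a minimal exponential family with bounded statistic and dimension $O(N^{3/2})$, a bound $L$ as in (3), an observation for which the MLE exists, and a starting point $\eta_0\neq\hat\eta$, such that every sequence $\eta_{k+1}=\eta_k+\alpha_k\nabla\ell(\eta_k)$ with $\alpha_k\ge0$ has the stated property.*

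*(a) If no step overshoots, then $\ell(\hat\eta)-\ell(\eta_N)\ge c_*LD^2N^{-4/3}$.*

*(b) If $\ell(\eta_k)\ge\ell(\eta_0)$ for all $k\le N$, then $\ell(\hat\eta)-\ell(\eta_N)\ge c_*LD^2N^{-3/2}$.*

Part (a) covers steepest ascent under (1), for every $c$ and every choice among the admissible steps. It also shows that Theorem 4.1 would be false for $\theta<1/4$ without the factor $1+BD$. Part (b) covers Armijo and Wolfe searches, and nonmonotone searches that compare against the worst of several earlier values. None of these can give steepest ascent the order $N^{-2}$ uniformly over exponential families.

## 5. Example: Logistic regression

For logistic regression with a model matrix $M$ of full column rank, (3) holds with $L=\|M\|^2/4$. Inequality (4) holds with $B$ equal to the largest Euclidean norm of a row of $M$, whatever the number of observations. If the MLE exists, Theorem 4.1 applies.

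If the data are separated, the MLE does not exist. The supremum of $\ell$ is then approached along a ray $u_0+s\delta$, where $u_0$ is an MLE of the limiting conditional model and $\delta$ is a generic direction of recession [9]. On a finite sample space the approach is exponentially fast in $s$. Taking $s$ proportional to $\log N$ in Theorem 3.1(a) gives

$$\sup\ell-\ell(\eta)=O\big(N^{-1/q}\log^2N\big)$$

for Rule I, with a constant depending on the data and the starting point. The same argument applies to every family on a finite sample space.

## 6. Discussion

Steepest ascent can be accelerated while the likelihood rises along its entire path. Under (3) alone, the best possible exponent of $1/N$ without overshooting lies between $1.119$ and $4/3$. We have not determined it. Under (4), with $BD$ bounded, it is arbitrarily close to $2$.

Section 4.2 of [17] favors steps that nearly maximize the likelihood along the search line. Our rules go the other way, since by (2) an accepted step uses up at most half of the slope. They do not in general satisfy the right inequality in (1). Whether acceleration is possible under both inequalities, with $c$ fixed, remains open.

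The results concern worst-case orders. The constant $C_\theta$ given by our proof is very large, and we make no claim that Rule II is competitive in practice. We also assume exact gradients, so the theorems do not cover gradients estimated by Markov chain Monte Carlo.

## Appendix A: Proofs

We minimize $f=-\ell/L$ and write $v_x=\nabla f(x)$. A trial of length $\alpha$ at $x$ is then the point $x-\alpha v_x$. By (3) and Theorem 2.1.5 of [16],

$$f(x)\ge f(y)+\langle v_y,x-y\rangle+\tfrac12\|v_x-v_y\|^2\quad\text{for all }x,y. \tag{5}$$

Adding (5) to the same inequality with $x$ and $y$ exchanged gives

$$\|v_x-v_y\|^2\le\langle v_x-v_y,x-y\rangle. \tag{6}$$

By (2) and convexity, an accepted trial lowers $f$ by at least $\alpha\|v_x\|^2/2$.

A call of Silver$(j)$ or Cheb$(j)$ is a *block of level $j$*. The blocks it calls directly are its *children*, and the trials it makes directly are its *own trials*. Its *length* is the sum of the lengths of all accepted trials within it, and its *cost* is the number of all trials within it.

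### A.1. Proof of Theorem 3.1

For points $x,y$ and $a>0$, let the *slack* $\sigma(x,y,a)$ be the largest $\sigma\in[-\infty,\infty)$ such that

$$a\{f(y)-f(u)\}+\tfrac12a^2\|v_y\|^2+\tfrac12\|y-u\|^2+\sigma\le\tfrac12\|x-u\|^2\quad\text{for all }u. \tag{7}$$

Inequalities of the form (7) with $\sigma=0$, and their preservation when schedules are joined, come from the work on silver schedules [4, 12, 20, 21]. We need to keep track of the size of the slack.

**Lemma A.1.** *(i) If $0<a\le1$, then $\sigma(x,x-av_x,a)\ge0$.*

*(ii) Always $\sigma(x,y,a)\le\frac12a^2(\|v_x\|^2-\|v_y\|^2)$.*

*(iii) If $\sigma_1=\sigma(x,y,a)$ and $\sigma_2=\sigma(y,w,b)$ are nonnegative, then*

$$\sigma(x,w,a+b)\ge\sigma_1+(1+2a/b)\sigma_2+\tfrac12a^2(\|v_y\|^2-\|v_w\|^2)\ge0.$$

*(iv) Let $z=y-(a/\rho)v_y$. If $\sigma_1=\sigma(x,y,a)$ and $\sigma_2=\sigma(z,w,a)$ are nonnegative, then $\sigma(x,w,\rho a)\ge\sigma_1+\rho^2\sigma_2$ and $\|v_w\|\le\|v_y\|$.*

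*Proof.* For any step $z=y-\alpha v_y$ with $\alpha\ge0$, convexity gives

$$\alpha\{f(y)-f(u)\}-\tfrac12\alpha^2\|v_y\|^2+\tfrac12\|z-u\|^2\le\tfrac12\|y-u\|^2. \tag{8}$$

If $\alpha\le1$, then (5) gives $f(y)-f(z)\ge\frac12\alpha(\|v_y\|^2+\|v_z\|^2)$. Substituting this in (8) proves (i).

For (ii), put $u=x$ in (7) and use $a\{f(x)-f(y)\}\le\frac12a^2\|v_x\|^2+\frac12\|x-y\|^2$.

For the other parts, let $z=y-\alpha v_y$, $\sigma_2=\sigma(z,w,b)$, $T=a+\alpha+b$ and $\Delta=f(y)-f(w)$. Adding (8) to the two instances of (7) gives

$$\sigma(x,w,T)\ge\sigma_1+\sigma_2+(a+\alpha)\Delta+\tfrac12(a^2-\alpha^2)\|v_y\|^2-\tfrac12(T^2-b^2)\|v_w\|^2. \tag{9}$$

Apply (7) for $(z,w,b)$ with $u=y$, and then with $u=w$. In the second case use $\langle v_y,w-y\rangle\le-\Delta$. We obtain

$$\tfrac12b^2\|v_w\|^2+\sigma_2\le b\Delta-\tfrac12\|w-y\|^2+\tfrac12\alpha^2\|v_y\|^2, \tag{10}$$

$$\tfrac12b^2\|v_w\|^2+\sigma_2\le-\alpha\Delta+\tfrac12\|w-y\|^2+\tfrac12\alpha^2\|v_y\|^2.$$

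Their sum is

$$(b-\alpha)\Delta\ge b^2\|v_w\|^2-\alpha^2\|v_y\|^2+2\sigma_2. \tag{11}$$

With $\alpha=0$, (9) and (11) give the first inequality of (iii), and (ii) gives the second.

For (iv), take $b=a$ and $\alpha=a/\rho$, so that $T=\rho a$ and $(a+\alpha)/(a-\alpha)=\rho$. Substitute (11) in (9). Since $\rho^2=1+2\rho$, both gradient terms cancel and $\sigma_1+\rho^2\sigma_2$ remains.

Finally, $a+\alpha=\sqrt2a$ and $\Delta\le\|v_y\|\,\|w-y\|$, so $(a+\alpha)\Delta\le\frac12\|w-y\|^2+a^2\|v_y\|^2$. With (10) this yields

$$\alpha\Delta+\tfrac12a^2\|v_w\|^2\le(a^2+\tfrac12\alpha^2)\|v_y\|^2.$$

By (11), $\alpha\Delta\ge(a^2\|v_w\|^2-\alpha^2\|v_y\|^2)/\sqrt2$. Combining the last two inequalities gives $\frac12\rho a^2\|v_w\|^2\le\frac12\rho a^2\|v_y\|^2$. □

The next lemma turns a rejection into a decrease of the gradient norm.

**Lemma A.2.** *Suppose that a trial of length $\alpha=a/\rho$ is rejected at $y$, and that $\sigma(y,w,\alpha+a)\ge0$. Then $h=\|v_y\|^2-\|v_w\|^2\ge\|v_y\|^2/(16\alpha)$.*

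*Proof.* Put $y'=y-\alpha v_y$, $e=v_y-v_{y'}$ and $\nu=\langle e,v_y\rangle$. Rejection means that $\nu>\|v_y\|^2/2$. By (6), $\|e\|^2\le\alpha\nu$. Hence $\nu\le\alpha\|v_y\|^2$, and so $\alpha>1/2$.

Let $T=\alpha+a=\sqrt2a$. Write $w=y-Tv_y+r$ and $E=f(w)-f(y)-\langle v_y,w-y\rangle\ge0$. Inequality (7) for $(y,w,T)$, with $u=y$, gives

$$TE+\tfrac12\|r\|^2\le\tfrac12T^2h.$$

Thus $E\le Th/2$ and $\|r\|\le T\sqrt h$. Convexity, applied from $y$ to $y'$ and from $y'$ to $w$, gives

$$E\ge\langle v_{y'}-v_y,w-y'\rangle=a\nu-\langle e,r\rangle.$$

Therefore $\nu\le h/\sqrt2+\sqrt{2\alpha\nu h}$. If $h<\nu/(8\alpha)$, the right side is less than $\nu/4+\nu/2$, which is impossible. So $h\ge\nu/(8\alpha)$. □

Since $\rho^j=2\rho^{j-1}+\rho^{j-2}$, a Silver block of level $j$ has length $A_j=\rho^j/2$ whichever trials are rejected.

**Lemma A.3.** *Let a Silver block of level $J\ge0$ lead from $x$ to $w$. Then $\sigma(x,w,A_J)\ge0$ and its cost is at most $4\rho^J$. If $v_w\ne0$, its cost is also at most*

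$$C\,2^J(1+\rho^J\delta),\qquad\text{where }\delta=\|v_x\|^2/\|v_w\|^2-1\ge0.$$

*Proof.* Consider the tree of calls. Give the root weight $1$. Give a first child the weight of its parent, and every other child three times that weight. Write $\omega_W$ and $j(W)$ for the weight and level of a block $W$, and let $\mathcal R$ be the set of blocks whose own trial is rejected. We prove by induction on $J\ge-1$ that

$$\sigma(x,w,A_J)\ge\frac{\|v_w\|^2}{32}\sum_{W\in\mathcal R}\omega_WA_{j(W)}. \tag{12}$$

For $J\le0$ this is Lemma A.1(i). Otherwise put $a=A_{J-1}$, let $y$ be the end of the first child, and let $\sigma_1,\sigma_2$ be the slacks of the first and last children. If the root's own trial is accepted, (12) follows from Lemma A.1(iv).

If it is rejected, a middle child with slack $\sigma_0$ leads from $y$ to a point $z$. By Lemma A.1(ii), $\|v_y\|\ge\|v_z\|\ge\|v_w\|$. Join the first child to the middle one, and the result to the last. Lemma A.1(iii) gives

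$$\sigma(x,w,A_J)\ge\sigma_1+\rho^2\sigma_0+(1+2\sqrt2)\sigma_2+\tfrac12a^2(\|v_y\|^2-\|v_w\|^2).$$

The same lemma, applied to the last two children, shows that the hypothesis of Lemma A.2 holds. The last term is therefore at least $A_J\|v_y\|^2/32$. This proves (12).

The cost $n_j$ of the most expensive block of level $j$ satisfies $n_j\le2n_{j-1}+n_{j-2}+1$. By induction, $n_j+\frac12\le4\rho^j$.

Without rejections, a block of level $j\ge0$ costs $2^{j+1}-1$. Each rejection at level $j$ inserts a block of level $j-2$. Hence the cost is at most $2^{J+1}+\sum_{W\in\mathcal R}2^{j(W)}$. By (12) and Lemma A.1(ii),

$$\sum_{W\in\mathcal R}\omega_W\rho^{j(W)}\le8\rho^{2J}\delta.$$

Now sum $(4/\rho)^{j(W)}/\omega_W$ over the whole tree. From one generation to the next, the sum is multiplied by at most

$$\frac\rho4\Big(1+\frac13\Big)+\frac13\Big(\frac\rho4\Big)^2<0.927.$$

The total is therefore at most $14(4/\rho)^J$. The Cauchy–Schwarz inequality gives

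$$\sum_{W\in\mathcal R}2^{j(W)}\le11\cdot2^J\sqrt{\rho^J\delta},$$

which proves the lemma. □

*Proof of Theorem 3.1.* Call the blocks started directly by Rule I *outer* blocks. The resets of $\tau$ divide them into *phases*.

Consider an outer block that starts with clock value $\tau$ and has level $J$. The earlier blocks of its phase have not halved the gradient norm. Their values of $\delta$ therefore satisfy $\prod(1+\delta)<4$, so $\sum\delta<3$. At most $C\rho^j$ of them have level $j$. By Lemma A.3, the cost of the phase up to and including the given block is at most

$$C\sum_{j\le J}(2\rho)^j+4\rho^J\le C'(2\rho)^J\le C'(1+\tau)^q. \tag{13}$$

For (a), let $R=\|u-\eta_0\|$ and $\epsilon>0$. Suppose that an outer block other than the first starts at a point $x$ with $f(x)-f(u)>\epsilon$. Let $t\ge1/2$ be the total length of all earlier blocks. By Lemmas A.3 and A.1(iii), $\sigma(\eta_0,x,t)\ge0$. Hence $\|v_x\|\le R/t$ and $\|x-u\|\le R$. By convexity, $\|v_x\|>\epsilon/R$.

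The value $G$ for this phase satisfies $G/2<\|v_x\|\le G$. Consequently $G>\epsilon/R$ and $1+\tau\le3t\le6R/G$. By (13), the phase has cost at most $C(R/G)^q$ by the end of this block. As $G$ at least halves from one phase to the next, these bounds form a geometric series. Thus $f-f(u)\le\epsilon$ holds after at most $1+C(R^2/\epsilon)^q$ evaluations, and it continues to hold by monotonicity. This gives (a) for $N\ge2$. Lemma A.1(i) gives it for $N=1$.

For (b), a phase starts at a point of $\mathcal L$ within distance $\kappa G$ of $\hat\eta$. Apply (7) from that point with $u=\hat\eta$. At the start $x$ of any block of the phase we get $\tau\|v_x\|\le\kappa G$, so $\tau\le2\kappa$. By (13), each phase ends within $C\kappa^q$ evaluations, and each phase halves the gradient norm. □

### A.2. Proof of Theorem 4.1

In this subsection constants may depend on $m$. Number the trials of a Cheb block $1,2,\dots$. Let $\alpha_n$ be the length of trial $n$ if it is accepted, and $0$ otherwise. The *polynomial* of a set of trials is $\prod_n(1-\alpha_n\lambda)$, considered for $0\le\lambda\le1$.

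Put $a(n)=a_l$ when $n$ is an own trial of a block of level $l$. Since $s_i\le m^2/\pi^2\le K$, trial $n$ has length at most $a(n)$. A block has at most $m+K\le2K$ children.

The first two lemmas hold for every pattern of rejections.

**Lemma A.4.** *The polynomial $p$ of a complete block of level $j$ satisfies $|p(\lambda)|\le1/(1+a_j\lambda)$. In particular, the block has length at least $a_j$.*

*Proof.* Put $Q_i(w)=\prod_{k\le i}\{1-(1+s_k)w\}$ and $Q=Q_{m-1}$. Comparing roots and values at zero gives

$$Q(\sin^2\phi)=\frac{\sin^2m\phi}{m^2\sin^2\phi}.$$

We claim that $0\le Q(w)\le1/(1+Kw)$ on $[0,1]$. If $m^2w\ge4/3$, this follows from $Q(w)\le1/(m^2w)$. Otherwise all factors of $Q$ lie in $[0,1]$. Since $\sum_k(1+s_k)=(m^2-1)/3\ge K$, we then have $Q(w)\le e^{-Kw}$, and the claim follows.

Also $|Q_i|\le1$ on $[0,1]$ for $i<m-1$. Indeed, if $(1+s_{i+1})w\le2$, every factor of $Q_i$ has modulus at most $1$. Otherwise every omitted factor has modulus at least $1$, so $|Q_i(w)|\le Q(w)$.

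The bound on $p$ is clear for $j=0$. For $j\ge1$, put $z=a_{j-1}\lambda$ and $w=z/(1+z)$, so that $(1-sz)/(1+z)=1-(1+s)w$. If no own trial is rejected, induction gives

$$|p|\le(1+z)^{-3}Q(w)\le1/(1+Kz).$$

If own trial $i$ is rejected, then

$$|p|\le(1+z)^{-K}|Q_{i-1}(w)|\le1/(1+Kz).$$

The statement about length follows by comparing derivatives at $\lambda=0$. □

Fix a complete block of level $j$, called the root. We define new weights. The root has weight $1$, a last child has $K$ times the weight of its parent, and any other child has the weight of its parent. A trial $n$ has the weight $\omega_n$ of the block that owns it. For $0\le k<n$ put

$$P_{k,n}(\lambda)=\prod_{k<i<n}(1-\alpha_i\lambda).$$

**Lemma A.5.** *We have*

$$\sum_na(n)\omega_n\le m3^ja_j, \tag{14}$$

$$\sum_na(n)\omega_n\sup_\lambda\sqrt\lambda\,|P_{0,n}(\lambda)|\le C3^j\sqrt{a_j}, \tag{15}$$

$$\sum_{n>k}a(n)\omega_n\sup_\lambda\lambda|P_{k,n}(\lambda)|\le C4^j\omega_k\qquad(k\ge1). \tag{16}$$

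*Proof.* Let $n$ be a trial within a block $V$. Descend from $V$ through first children for as long as they contain $n$. If the descent stops at level $l$, put $t_V(n)=a_l$. Define $s_V(n)$ in the same way using last children.

*Step 1: sums of weights.* For a block $V$ of level $l$,

$$\sum_{n\in V}a(n)\omega_n\le m3^la_l\,\omega_V,\qquad\sum_{n\in V}\frac{a(n)\omega_n}{t_V(n)}\le2m3^l\omega_V. \tag{17}$$

To see this, let $u_l$ be the largest possible value of the first sum divided by $a_l\omega_V$. The weights of the children total at most $3K\omega_V$. Hence $u_0=1$ and $u_l\le m+3u_{l-1}$, which gives $u_l\le(1+m/2)3^l\le m3^l$. In the second sum, the trials outside the first child have $t_V(n)=a_l$ and contribute at most $m3^l\omega_V$. Induction on the first child completes (17). In particular (14) holds.

*Step 2: beginnings and ends of blocks.* Inside a block of level $l\ge1$, consider a consecutive run of $r$ complete children and $e$ own trials. By Lemma A.4, its polynomial has modulus at most

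$$K^{m-1}(1+a_{l-1}\lambda)^{e-r}. \tag{18}$$

The modulus is also at most $1$ when $a_l\lambda\le1$.

Every such block begins and ends with two children, and its own trials are separated by children. So a nonempty initial or final run has $r\ge e+1$, and its polynomial has modulus at most $K^m/(1+a_l\lambda)$. That modulus can exceed $1$ only if $1<a_l\lambda<K^m$. For fixed $\lambda$, this happens for at most $m$ levels $l$.

The trials of $V$ that precede $n$ split into initial runs, at most one at each level. The highest nonempty run has $a_l=t_V(n)$. If all the runs are empty, then $t_V(n)=1/2$. In either case the polynomial of these trials has modulus at most $C/(1+t_V(n)\lambda)$. Likewise, the polynomial of the trials of $V$ that follow $n$ has modulus at most $C/(1+s_V(n)\lambda)$.

Take $V$ to be the root. Since $\sqrt\lambda/(1+t\lambda)\le\sqrt{a_j}/t$ for $t\le a_j$, (17) gives (15).

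*Step 3: general intervals.* Let $1\le k<n$, and let $W$, of level $l$, be the smallest block containing both trials. If $k$ lies in a child $V'$ of $W$, put $s=s_{V'}(k)$. If $k$ is an own trial of $W$, put $s=a_l$. Similarly put $t=t_V(n)$ if $n$ lies in a child $V$ of $W$, and $t=a_l$ otherwise.

Consider the run of complete children and own trials of $W$ strictly between $k$ and $n$. It has $e-r\le1$. This bound falls by one for each of $k,n$ that is an own trial of $W$. Thus (18) and Step 2 give, in every case,

$$\lambda|P_{k,n}(\lambda)|\le C\,\frac{1+a_l\lambda}{1+s\lambda}\cdot\frac{\lambda}{1+t\lambda}\le\frac{Ca_l}{st}.$$

Each descent to a last child divides the scale by $K$ and multiplies the weight by $K$. Hence $a_l/s\le K\omega_k/\omega_W$. By (17), the trials $n$ belonging to a given $W$ satisfy $\sum_na(n)\omega_n/t\le C3^j\omega_W$. They therefore contribute at most $C3^j\omega_k$ to (16). There are at most $j$ choices of $W$, and $j3^j\le C4^j$. □

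We now allow the Hessian to vary and count the rejections.

**Lemma A.6.** *There is $c_0\in(0,1]$, depending only on $m$, with the following property. If a round of level $j$ starts where $f-\min f\le\Delta$, and $B^2\Delta\,48^ja_j\le c_0$, then it costs at most $C9^j\sqrt{a_j}$.*

*Proof.* For the analysis, continue the block to completion even if the round is abandoned. Let $x_n$ be the iterate at which trial $n$ is made, and put $v_n=\nabla f(x_n)$ and $H=\nabla^2f(x_1)$.

For a rejected trial, let $\beta_n\le a(n)$ be the first step length at which equality holds in (2). For an accepted trial put $\beta_n=\alpha_n$. Along the segment from $x_n$ to $x_n-\beta_nv_n$, the function $f$ falls by at least $\beta_n\|v_n\|^2/2$. Hence

$$\sum_{k<n}\alpha_k\|v_k\|^2+\beta_n\|v_n\|^2\le2\Delta.$$

By (14) and the Cauchy–Schwarz inequality, all these segments lie within distance $(2\Delta m3^ja_j)^{1/2}$ of $x_1$. For small $c_0$, (4) then shows that the average Hessian on segment $n$ can be written as

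$$H_n=H+H^{1/2}E_nH^{1/2},\qquad\|E_n\|\le\delta:=2\sqrt{2mc_0}\;4^{-j}\le1.$$

Put $y_n=H^{1/2}v_n$. From $v_{n+1}=v_n-\alpha_nH_nv_n$ we obtain

$$y_n=H^{1/2}P_{0,n}(H)v_1-\sum_{k<n}\alpha_kP_{k,n}(H)HE_ky_k.$$

Let $\Sigma=\sum_na(n)\omega_n\|y_n\|$. Since $\alpha_k\le a(k)$, (15) and (16) give

$$\Sigma\le C3^j\sqrt{a_j}\,\|v_1\|+C4^j\delta\,\Sigma.$$

Choose $c_0$ so that $C4^j\delta\le1/2$. Then $\Sigma\le2C3^j\sqrt{a_j}\,\|v_1\|$.

Let $\mathcal R$ be the set of trials rejected before the round ends. For $n\in\mathcal R$,

$$\tfrac18\|v_1\|^2\le\tfrac12\|v_n\|^2=\beta_nv_n^TH_nv_n\le2a(n)\|y_n\|^2.$$

It follows that $\sqrt{a(n)}\le4a(n)\|y_n\|/\|v_1\|$. Since $\omega_n\ge1$,

$$\sum_{n\in\mathcal R}\sqrt{a(n)}\le4\Sigma/\|v_1\|\le C3^j\sqrt{a_j}.$$

A block of level $l$ without rejections costs at most $2(m+2)^l\le C3^l\sqrt{a_l}$, because $m+2\le3\sqrt K$. A rejection at level $l$ inserts at most $K$ blocks of level $l-1$. The cost of the round is therefore at most

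$$C3^j\Big(\sqrt{a_j}+\sum_{n\in\mathcal R}\sqrt{a(n)}\Big)\le C9^j\sqrt{a_j}.\qquad\square$$

*Proof of Theorem 4.1.* Let $0<\Delta\le f(\eta_0)-\min f\le D^2/2$. We bound the cost of passing from $f-\min f\le\Delta$ to $f-\min f\le\Delta/2$. Put

$$S=\min(\kappa,D^2/\Delta)\ge1.$$

On $\mathcal L$ we have $f(x)-\min f\le D\|v_x\|$ and $f(x)-\min f\le\kappa\|v_x\|^2/2$. Together with (5), these show that until the passage is complete,

$$\Delta/(4S)\le\|v_x\|^2\le2\Delta. \tag{19}$$

Let $j=j(\Delta)$ be the largest positive integer with $(1+BD)^2\,48^ja_j\le c_0S$, or $0$ if there is none. Then

$$1\le S/a_j\le C(1+BD)^2\,48^j.$$

If $j\ge1$, Lemma A.6 applies because $\Delta\le D^2/S$. If $j=0$, its conclusion is trivial.

Run rounds of level $j$. By (19) and Lemma A.4, a round that runs to completion during the passage lowers $f$ by at least $a_j\Delta/(8S)$. There are at most $4S/a_j$ such rounds. An abandoned round halves the gradient norm, so by (19) at most $\log_2\sqrt{8S}$ of them occur consecutively. Including the round in which it ends, the passage costs at most

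$$n(\Delta):=C(1+BD)\,63^j\sqrt S\,\log(2S),$$

where we used $9\sqrt{48}<63$.

Choose $m$ so that $K^{\theta/2}\ge126$. Since $K^j\le2S$,

$$2^{j(\Delta)}n(\Delta)\le C_\theta(1+BD)S^{1/2+\theta}.$$

Let $N_0$ be the sum of $2^{j(\Delta)}n(\Delta)$ over $\Delta=2^{-l}\Delta_0/L$, for $0\le l<\lceil\log_2(\Delta_0/\epsilon)\rceil$. Using either $S\le D^2/\Delta$ or $S\le\kappa$, we see that $N_0$ is at most the bound stated in the theorem.

Take the least $i$ with $2^i\ge N_0$. In stage $i$ of Rule II, the allowance $2^{i-j}$ for level $j$ covers all the passages with $j(\Delta)=j$. As $\Delta$ decreases, $j(\Delta)$ does not decrease, so the levels are run in the order required. Since $f$ never increases, all the passages are complete by the end of stage $i$. By then fewer than $2^{i+2}\le8N_0$ evaluations have been used. □

### A.3. Proof of Theorem 4.2

We construct a convex function on which long steps are impossible and bounded steps are slow. We then approximate it by log likelihoods. One-sided Huber functions and polynomial bounds for quadratics are familiar tools against fixed schedules [13, 18]. Here a single function must defeat all step sequences at once.

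*Step 1: the function.* Let $C_1$ be a large absolute constant. For (a), put $S=\lceil C_1N^{4/3}\rceil$ and $M=36\sqrt S$. For (b), put $S=\lceil C_1N^{3/2}\rceil$ and $M=11S^{2/3}$. In both cases $8\le M\le S$.

Let $\xi=S^{-3/2}$, and define $\varphi$ by $\varphi(0)=0$ and

$$\varphi'(x)=\begin{cases}x,&x\le\xi,\\ \xi+(x-\xi)/S,&x\ge\xi.\end{cases}$$

Let $\lambda_0,\dots,\lambda_N$ be the zeros of the Chebyshev polynomial $T_{N+1}$, mapped affinely to $[1/M,1]$. Put

$$F(x,z)=\sum_{i=1}^{3S}\varphi(x_i)+\frac12\sum_{l=0}^N\lambda_lz_l^2.$$

Start from $x_i=\xi(1+i)$ and $z_l=\{\lambda_l(N+1)S\}^{-1/2}$.

All curvatures of $F$ lie in $[1/S,1]$, and its minimum value $0$ is attained at the origin. For $x\ge0$ we have $\varphi(x)\le\xi x+x^2/(2S)$, so the starting value is at most $37/S$. The initial level set therefore lies in the ball of radius $\sqrt{74}$ about the origin.

Call a sequence of steepest descent steps *admissible* if it satisfies the hypothesis of (a), or of (b), respectively. Along an admissible sequence $F\le37/S$.

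Put $t_k=\sum_{l<k}\alpha_l$, and suppose that $t_k\le S/2$. Then $\pi_k=\prod_{l<k}(1-\alpha_l/S)$ lies in $[1/2,1]$. Put $d_i=\pi_k(S+i)-S$. Each coordinate with $d_i\ge0$ has stayed in $[\xi,\infty)$, and after $k$ steps it equals $\xi(1+d_i)$. For $i>2S$ we have $d_i\ge S/2$. Hence

$$t_k\le S/2\quad\text{implies}\quad F\ge S\cdot\xi^2S/2=1/(2S)\ \text{ after $k$ steps}. \tag{20}$$

*Step 2: long steps are not admissible.* Suppose that $t_k\le S/2$ and $\alpha_k>M$. The numbers $d_i$ have spacing at most $1$, with $d_1\le1$ and $d_{3S}\ge S$. So for each $r\le S$, the $r$th smallest nonnegative $d_i$ exists and is at most $r$. The corresponding coordinate has partial derivative at least $\xi$, and the step moves it to at most $\xi(1+r-M)$. Taking $r\le M/2-1$, we find at least $M/4$ such coordinates that land at or below $-\xi M/2$.

In case (b), this gives $F\ge\xi^2M^3/32>37/S$, a contradiction.

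In case (a), consider the inner product of the gradients before and after the step.

- The coordinates just found contribute at most $-\xi^2M^2/8$.
- A coordinate $z_l$ contributes at most $0$, because $\alpha_k\lambda_l\ge1$.
- A coordinate $x_i\le0$ contributes at most $0$, because $\alpha_k\ge1$.
- Any other coordinate has $x_i>0$ and contributes at most $\varphi'(x_i)^2\le2\xi^2+2x_i^2/S^2$.

The last group contributes at most $6/S^2+148/S^2=154S\xi^2$ in total. Since $M^2/8=162S$, the inner product is negative. The step overshoots, which is again a contradiction.

*Step 3: bounded steps are slow.* Suppose that an admissible sequence has $t_N>S/2$, and let $n\le N$ be the first index with $t_n>S/2$. By Step 2, $\alpha_k\le M$ for all $k<n$. Put $P(\lambda)=\prod_{k<n}(1-\alpha_k\lambda)$. Since $F\le37/S$,

$$\frac1{N+1}\sum_{l=0}^NP(\lambda_l)^2\le74.$$

Expand $P$ in the Chebyshev polynomials of $[1/M,1]$. By their discrete orthogonality at the nodes, the squares of the coefficients sum to at most $148$. The sum of their absolute values is thus at most $\sqrt{148(N+1)}$.

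The point $\lambda=-1/M$ corresponds to an argument of modulus $1+4/(M-1)$. There every Chebyshev polynomial of degree at most $N$ has modulus at most $e^{4N/\sqrt M}$. Using $1+s\ge2^s$ on $[0,1]$, we get

$$2^{S/(2M)}\le P(-1/M)\le\sqrt{148(N+1)}\;e^{4N/\sqrt M}.$$

Consequently

$$S\log2\le8N\sqrt M+M\log\{148(N+1)\}.$$

For large $C_1$ this fails for every $N\ge1$, in both cases. So $t_N\le S/2$. By (20), every admissible sequence of at most $N$ steps ends with $F\ge1/(2S)$.

*Step 4: passage to an exponential family.* Let $\psi$ be any of the one-dimensional summands of $F$. Its convex conjugate $\psi^*$ has curvature at least $1$. For an integer $n\ge1$ define

$$\psi_n(x)=\frac1n\log\int_{-n}^n\exp\{n(xw-\psi^*(w))\}\,dw.$$

Then $n\psi_n$ is the cumulant function of a minimal exponential family with bounded statistic $nw$. The Brascamp–Lieb inequality [7] says that a density proportional to $e^{-U}$ on an interval, where $U$ has curvature at least $n$, has variance at most $1/n$. Hence $\psi_n''\le1$. By Laplace's method, $\psi_n\to\psi$ pointwise.

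Let $F_n$ be the sum of these functions over the coordinates. Then $-nF_n$ is the log likelihood of the product family when the observed statistic is $0$, and (3) holds with $L=n$. The MLE exists, because $0$ is interior to the support. The dimension is $3S+N+1$.

Since the functions are convex and differentiable, $F_n\to F$ and $\nabla F_n\to\nabla F$ uniformly on compact sets. As $F$ is strongly convex, it follows that $\min F_n\to0$ and that the minimizers tend to the origin. It also follows that $D\le9$ for large $n$, with the starting point of Step 1.

Suppose that for infinitely many $n$, some admissible sequence of $N$ steps for $F_n$ ends with $F_n-\min F_n<1/(4S)$. The iterates are bounded, so along a subsequence they all converge.

We show by induction that the limits form an admissible sequence for $F$. If the first $k<N$ limiting steps do so, then by Step 3 the gradient of $F$ at the $k$th limit point is nonzero. The next step size is the distance between consecutive iterates divided by the gradient norm, so it converges. The conditions for admissibility pass to the limit. This completes the induction.

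The limiting sequence ends with $F\le1/(4S)$, contrary to Step 3. So for large $n$ every admissible sequence satisfies

$$\ell(\hat\eta)-\ell(\eta_N)\ge\frac L{4S}\ge\frac{LD^2}{324\,S}.$$

The two choices of $S$ give (a) and (b). □

## References

[1] Agarwal, N., Goel, S. and Zhang, C. (2021). Acceleration via Fractal Learning Rate Schedules. In *International Conference on Machine Learning*.

[2] Akaike, H. (1959). On a Successive Transformation of Probability Distribution and Its Application to the Analysis of the Optimum Gradient Method. *Annals of the Institute of Statistical Mathematics* **11** 1–16.

[3] Altschuler, J. M. and Parrilo, P. A. (2025a). Acceleration by Stepsize Hedging: Multi-Step Descent and the Silver Stepsize Schedule. *Journal of the ACM* **72**.

[4] Altschuler, J. M. and Parrilo, P. A. (2025b). Acceleration by Stepsize Hedging: Silver Stepsize Schedule for Smooth Convex Optimization. *Mathematical Programming*.

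[5] Altschuler, J. M. and Parrilo, P. A. (2024). Acceleration by Random Stepsizes: Hedging, Equalization, and the Arcsine Stepsize Schedule. arXiv:2412.05790.

[6] Bach, F. (2010). Self-Concordant Analysis for Logistic Regression. *Electronic Journal of Statistics* **4** 384–414.

[7] Brascamp, H. J. and Lieb, E. H. (1976). On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems, Including Inequalities for Log Concave Functions, and with an Application to the Diffusion Equation. *Journal of Functional Analysis* **22** 366–389.

[8] de Klerk, E., Glineur, F. and Taylor, A. B. (2017). On the Worst-Case Complexity of the Gradient Method with Exact Line Search for Smooth Strongly Convex Functions. *Optimization Letters* **11** 1185–1199.

[9] Geyer, C. J. (2009). Likelihood Inference in Exponential Families and Directions of Recession. *Electronic Journal of Statistics* **3** 259–289.

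[10] Gonzaga, C. C. (2016). On the Worst Case Performance of the Steepest Descent Algorithm for Quadratic Functions. *Mathematical Programming* **160** 307–320.

[11] Grimmer, B. (2024). Provably Faster Gradient Descent via Long Steps. *SIAM Journal on Optimization* **34** 2588–2608.

[12] Grimmer, B., Shu, K. and Wang, A. L. (2024). Composing Optimized Stepsize Schedules for Gradient Descent. arXiv:2410.16249.

[13] Kornowski, G. and Shamir, O. (2024). Open Problem: Anytime Convergence Rate of Gradient Descent. In *Conference on Learning Theory*.

[14] Ma, J. and Chen, Y. (2026). A Lower Bound for Stepsize-Based Acceleration of Gradient Descent. Preprint, cited from memory.

[15] Nemirovski, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization*. John Wiley & Sons.

[16] Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

[17] Okabayashi, S. and Geyer, C. J. (2012). Long Range Search for Maximum Likelihood in Exponential Families. *Electronic Journal of Statistics* **6** 123–147.

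[18] Tsai, C.-E., Fatkhullin, I., Zhang, L. and He, N. (2026). Lower Bounds for Anytime Acceleration of Gradient Descent. Preprint, cited from memory.

[19] Young, D. (1953). On Richardson's Method for Solving Linear Systems with Positive Definite Matrices. *Journal of Mathematics and Physics* **32** 243–255.

[20] Zhang, Z. and Jiang, R. (2024). Accelerated Gradient Descent by Concatenation of Stepsize Schedules. arXiv:2410.12395.

[21] Zhang, Z., Lee, J. D., Du, S. S. and Chen, Y. (2025). Anytime Acceleration of Gradient Descent. In *Conference on Learning Theory*.

[22] Stepsize-Based Acceleration of Gradient Descent with Unknown Smoothness Constants. Preprint, arXiv:2612.49304.
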